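\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{exam}[lemma]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\bfzero}{\bm{0}}
\newcommand{\bfone}{\bm{1}}
\newcommand{\bfu}{\bm{u}}
\newcommand{\bfx}{\bm{x}}
\newcommand{\bfy}{\bm{y}}
\newcommand{\bfz}{\bm{z}}
\newcommand{\bfU}{\bm{U}}
\newcommand{\bfY}{\bm{Y}}
\newcommand{\bfZ}{\bm{Z}}

\begin{document}

\title[Exceedance Stable Copulas]{Exceedance Stability and Generalized Pareto Copulas: A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A copula is a generalized Pareto copula (GPC) if and only if all its margins, of every dimension, are exceedance stable. We give a short, self-contained proof of this theorem of Falk, Padoan and Wisheckel. The required $D$-norm is obtained from fractional powers of the given random vector. The proof uses inclusion-exclusion, one elementary integral and Helly's selection theorem. It needs no max-stable distribution, exponent measure or representation theorem.

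We also give a short proof of the same authors' theorem on $\delta$-neighborhoods of a GPC, under weaker assumptions.
\end{abstract}

\maketitle

\section{Introduction and Preliminaries}

Let the random vector (rv) $\bfU=(U_1,\dots,U_d)$ follow a copula $C$, i.e., a distribution function (df) with uniform margins on $(0,1)$. Products, powers and inequalities of vectors are taken componentwise.

A \emph{generator} is a rv $\bfZ=(Z_1,\dots,Z_d)$ with $Z_i\ge0$ and $E(Z_i)=1$ for all $i$. Its \emph{$D$-norm} is
\[
\norm{\bfx}_D:=E\Big(\max_{1\le i\le d}\abs{x_i}Z_i\Big),\qquad \bfx\in\R^d;
\]
see \citet{falk19}. The copula $C$ is a \emph{generalized Pareto copula} (GPC), a notion due to \citet{abf12}, if there are a $D$-norm and an $\varepsilon\in(0,1)$ with
\begin{equation}\label{eqn:gpc}
C(\bfu)=1-\norm{\bfone-\bfu}_D,\qquad \bfu\in[1-\varepsilon,1]^d.
\end{equation}

\citet[Theorem 4.1]{fpw18} showed that $C$ is a GPC iff every subvector of $\bfU$ is exceedance stable. They prove necessity by computing the survival function of a GPC. For sufficiency they refer to \citet[Proposition 6]{fg08}. This is the substantial direction: exceedance stability easily makes $1-C(\bfone-\bfx)$ homogeneous near $\bfzero$, but a generator still has to be found.

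The standard way to find one goes through maxima; cf.\ \citet[Section 2]{fpw18}.\footnote{The text of \citet{fg08} was not available to us. Our comparison is with the arguments described in this paragraph.} One shows that $C^n(\bfone+\bfx/n)$ converges to a max-stable df and applies the representation theorem of \citet{dhr77} and \citet{pick81}. The proof of that theorem takes the exponent measure of a max-infinitely divisible df, constructed by \citet{br77}, shows that it is homogeneous, and factorizes it in polar coordinates; see \citet[Propositions 5.8 and 5.11]{res87}. Alternatively, one can invoke the integral representation of homogeneous, fully alternating functions due to \citet{ressel13}. Under a stronger stability assumption, \citet{fdh14} factorize the distribution itself, but this is not possible for a general GPC; see Example \ref{exam:countermonotone}.

We avoid these constructions by writing down generators directly. For $p>1$,
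\begin{equation}\label{eqn:generator}
\bfZ^{(p)}:=\Big(1-\frac1p\Big)\Big((1-U_1)^{-1/p},\dots,(1-U_d)^{-1/p}\Big)
\end{equation}
is a generator, because $\int_0^1v^{-1/p}\,dv=(1-1/p)^{-1}$. Under exceedance stability, a single integration shows that its $D$-norm tends to $1-C(\bfone-\bfx)$ for small $\bfx\ge\bfzero$ as $p\downarrow1$. Since a limit of $D$-norms is a $D$-norm, the theorem follows.

The ingredients have precedents. Formula \eqref{eqn:generator} is a Pareto analogue of the Fr\'echet generator of the logistic norm \citep[Section 2]{fpw18}; see \citet{fmn13} for the related generalized logistic models. Reading off a tail constant from the divergence of moments is a classical Abelian argument. The inclusion-exclusion step and the compactness of the set of $D$-norms are known as well. Our contribution is to use \eqref{eqn:generator} in place of the representation theorem.

Section \ref{sec:D-norms} recalls the compactness of the set of $D$-norms, with proof. Section \ref{sec:characterization} proves the characterization of a GPC. Section \ref{sec:delta}, which is independent of these two, treats the other theorem proved by \citet{fpw18}, on $\delta$-neighborhoods.

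\section{Limits of D-Norms}\label{sec:D-norms}

We use Helly's selection theorem in the following form: every sequence of probability measures on a compact set $K\subset\R^d$ has a subsequence that converges weakly to a probability measure on $K$ \citep[e.g.,][Theorem 5.1]{bill99}.

The next lemma is known; see \citet{mol08}, whose change of measure we use, and \citet{afz15}. Its proof needs no extreme value theory.

\begin{lemma}\label{lem:compact}
Every sequence of $D$-norms on $\R^d$ has a subsequence that converges pointwise to a $D$-norm.
\end{lemma}

\begin{proof}
Put $K:=\set{\bfz\ge\bfzero:\,\norm{\bfz}_1=d}$. A generator $\bfZ$ satisfies $E(\norm{\bfZ}_1)=d$, so
\[
\sigma(B):=E\left(\frac{\norm{\bfZ}_1}d\,1_B\left(\frac{d\,\bfZ}{\norm{\bfZ}_1}\right)\right)
\]
defines a probability measure on $K$; the integrand is read as $0$ if $\bfZ=\bfzero$. As the two scaling factors cancel, the $D$-norm of $\bfZ$ equals
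\[
\int_K\max_{1\le i\le d}\abs{x_i}z_i\;\sigma(d\bfz),\qquad\bfx\in\R^d.
\]
Given a sequence of $D$-norms, choose a subsequence along which these measures converge weakly, say to $\sigma_0$. The integrand is continuous on the compact set $K$, so the norms converge to the same integral with respect to $\sigma_0$. Every $D$-norm equals $1$ at the $i$-th unit vector, whence $\int_Kz_i\,\sigma_0(d\bfz)=1$. Thus $\sigma_0$ is the distribution of a generator.
\end{proof}

\section{Characterization of a GPC}\label{sec:characterization}

For $\bfx\in[0,1]^d$ put
\[
L(\bfx):=1-C(\bfone-\bfx)=P(U_i\ge1-x_i\text{ for some }i).
\]
The margins are uniform, so strict and weak inequalities give the same probability, and $\abs{L(\bfx)-L(\bfy)}\le\norm{\bfx-\bfy}_1$. For $T\subset\set{1,\dots,d}$ we write $\bfx_T=(x_i)_{i\in T}$, and $\bm e_T\in\set{0,1}^d$ denotes the indicator vector of $T$.

\begin{theorem}[\citet{fpw18}, \citet{fg08}]\label{theo:main}
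Let $\bfU$ follow the copula $C$. Then $C$ is a GPC iff, for every nonempty $T\subset\set{1,\dots,d}$ and all $\bfu\ge\bfzero$ close to $\bfzero\in\R^{\abs T}$,
\begin{equation}\label{eqn:stable}
P(\bfU_T\ge\bfone-t\bfu)=t\,P(\bfU_T\ge\bfone-\bfu),\qquad t\in[0,1].
\end{equation}
More precisely, for each $\varepsilon\in(0,1)$, equation \eqref{eqn:gpc} holds with some $D$-norm iff \eqref{eqn:stable} holds for all nonempty $T$ and all $\bfu\in[0,\varepsilon]^{\abs T}$.
\end{theorem}

\begin{proof}
There are finitely many sets $T$, so it suffices to prove the second assertion. Inclusion-exclusion for the union and for the intersection of the events $\set{U_i\ge1-x_i}$ gives
\begin{align*}
L(\bfx)&=\sum_{\emptyset\ne T\subset\set{1,\dots,d}}(-1)^{\abs T-1}P(\bfU_T\ge\bfone-\bfx_T),\\
P(\bfU_T\ge\bfone-\bfx_T)&=\sum_{\emptyset\ne S\subset T}(-1)^{\abs S-1}L(\bfx\bm e_S).
\end{align*}
Hence \eqref{eqn:stable} holds for all nonempty $T$ and all $\bfu\in[0,\varepsilon]^{\abs T}$ iff
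\begin{equation}\label{eqn:homogeneous}
L(t\bfx)=tL(\bfx),\qquad t\in[0,1],\ \bfx\in[0,\varepsilon]^d.
\end{equation}
Equation \eqref{eqn:gpc} says that $L=\norm\cdot_D$ on $[0,\varepsilon]^d$, which implies \eqref{eqn:homogeneous}.

Conversely, assume \eqref{eqn:homogeneous}. For $p>1$ let $\norm\cdot_{D_p}$ be the $D$-norm with generator \eqref{eqn:generator}. Fix $\bfx\in[0,\varepsilon]^d$ and put $M:=\max_{i}x_i(1-U_i)^{-1/p}$. Since $\bfx^p\in[0,\varepsilon]^d$,
\[
P(M\ge s)=L(s^{-p}\bfx^p)=s^{-p}L(\bfx^p),\qquad s\ge1.
\]
From $E(M)=\int_0^\infty P(M\ge s)\,ds$ and $\int_1^\infty s^{-p}\,ds=1/(p-1)$ we obtain
\[
\norm{\bfx}_{D_p}=\Big(1-\frac1p\Big)E(M)
=\Big(1-\frac1p\Big)\int_0^1P(M\ge s)\,ds+\frac{L(\bfx^p)}p.
\]
The remaining integral lies in $[0,1]$ and $L$ is continuous, so $\norm{\bfx}_{D_p}\to L(\bfx)$ as $p\downarrow1$. By Lemma \ref{lem:compact}, applied along $p=1+1/n$, the function $L$ coincides on $[0,\varepsilon]^d$ with a $D$-norm. This is \eqref{eqn:gpc}.
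\end{proof}

One might hope to skip the limit and to take as a generator the direction of $\bfY:=\bfone/(\bfone-\bfU)$ above a fixed high threshold, suitably scaled. This fails already in dimension two.

\begin{exam}\label{exam:countermonotone}
Let $\bfU=(U_1,1-U_1)$. Then $C(\bfu)=1-\norm{\bfone-\bfu}_1$ on $[1/2,1]^2$, so $C$ is a GPC. Every generator of $\norm\cdot_1$ satisfies
\[
E(\min(Z_1,Z_2))=E(Z_1+Z_2)-E(\max(Z_1,Z_2))=2-2=0,
\]
and is therefore concentrated on the coordinate axes. But both components of $\bfY$ are positive and finite almost surely. Hence no conditioning on an event of positive probability turns the direction of $\bfY$ into that of a generator of $\norm\cdot_1$. In the preceding proof, the mass reaches the axes in the limit $p\downarrow1$.
\end{exam}

\section{$\delta$-Neighborhoods of a GPC}\label{sec:delta}

A copula $C$ lies in the \emph{$\delta$-neighborhood} of a GPC with $D$-norm $\norm\cdot_D$ if $L(\bfx)=1-C(\bfone-\bfx)$ satisfies
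\[
L(\bfx)=\norm{\bfx}_D\big(1+O(\norm{\bfx}_D^\delta)\big)
\]
uniformly as $\bfx\to\bfzero$ in $[0,1]^d$. \citet[Theorem 6.2]{fpw18} proved the following result for $\delta=1$, assuming in addition that each $Z_i$ has a continuous df. Like them we condition on $\bfZ$. Their quantile expansions are replaced by one application of the triangle inequality.

\begin{theorem}\label{theo:delta}
Let $\bfZ$ generate $\norm\cdot_D$, and suppose that $E(Z_i^{1+\delta})<\infty$, $1\le i\le d$, for some $\delta>0$. Let $U$ be uniform on $(0,1)$ and independent of $\bfZ$. Then every copula $C$ of $\bfZ/U$ lies in the $\delta$-neighborhood of a GPC with $D$-norm $\norm\cdot_D$.
\end{theorem}

\begin{proof}
The function $g_i(y):=P(yZ_i>U)=E(\min(1,yZ_i))$, $y\ge0$, is continuous and satisfies $g_i(y)\le y$. By monotone convergence, $g_i(y)/y\to1$ as $y\downarrow0$. For all sufficiently small $\bfx\ge\bfzero$ we can therefore choose $y_i\in[x_i,2x_i]$ with $g_i(y_i)=x_i$. Put $A_i:=\min(1,y_iZ_i)$, so that
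\[
y_i-x_i=E(y_iZ_i-A_i)=E\big((y_iZ_i-1)^+\big)\le(2x_i)^{1+\delta}E(Z_i^{1+\delta}).
\]
The df of $Z_i/U$ takes the value $1-x_i$ at $1/y_i$, where $1/0=\infty$. As $C$ is a copula of $\bfZ/U$, it follows that
\[
L(\bfx)=P\Big(\max_iy_iZ_i>U\Big)=E\Big(\max_iA_i\Big).
\]
Both $A_i$ and $x_iZ_i$ are at most $y_iZ_i$, and both have mean $x_i$. Consequently,
\[
\abs{L(\bfx)-\norm{\bfx}_D}\le\sum_{i=1}^dE\abs{A_i-x_iZ_i}\le2\sum_{i=1}^d(y_i-x_i)
\le2^{2+\delta}\sum_{i=1}^dx_i^{1+\delta}E(Z_i^{1+\delta}).
\]
Since $x_i\le\norm{\bfx}_D$, the right-hand side is $O(\norm{\bfx}_D^{1+\delta})$.
\end{proof}

\end{document}
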